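# Differentially Private Distributed Nonconvex Optimization with Quantized Communication: The Data Dimension Determines the Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a network can solve a high-dimensional nonconvex problem under a finite privacy budget when every message is overheard. Each of $n$ nodes holds $D$ samples in the unit ball of $\mathbb R^p$, $p\ge3$. The gradient of the loss is $L_2$-Lipschitz in the sample and may be unbounded. Under $\rho$-zero-concentrated differential privacy with $\rho\le 1$, the optimal mean square gradient norm is, up to absolute constants,
$$L_2^2\min\{1,\sqrt p\,S^{-1-2/p}\},\qquad S=D\sqrt{n\rho}.$$
A quantized algorithm attains this error in every model dimension, with no dependence on the smoothness constant, the initial gap or the number of gradient steps. A matching lower bound holds for all interactive protocols once the model dimension reaches $10p+S\sqrt p$, even for a quadratic loss. For a fixed number of nodes, the number of transmitted bits is optimal up to logarithms. For any connected compact data space, the optimal error is determined up to logarithms by its packing numbers.

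## I. Introduction

Nodes that train a common model face two constraints: their links carry few bits, and their messages can disclose their data. Several algorithms address both [1]–[4]. The starting point here is the work of Chen, Wang and Zhang [1]. They assume that the gradient is Lipschitz in the data sample, in place of being bounded, and they seek convergence with a privacy budget that stays finite over arbitrarily many iterations. Their guarantee needs the batch size, and hence the dataset, to grow without bound. Their error bound also grows with the model dimension $r$. The best accuracy available from a given dataset under their assumption remained undetermined.

Existing methods give partial answers. Gradient perturbation gives squared gradient norm $\tilde O((\sqrt r/S)^{4/3})$ for one data holder [5], and a rate of order $\sqrt r/S$ without a trusted server [6]. These bounds are vacuous for $r\ge S^2$. The dimension-free bounds of [7], [8] require gradients in or near a low-dimensional subspace, which Lipschitz dependence on the data does not imply.

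Other methods work in the data space. A private synthetic measure [9], [10] serves all models at once, but its squared error is of order $(\epsilon D)^{-2/p}$. Private multiplicative weights [11]–[13] answers adaptive vector queries with squared error $\tilde O(\sqrt p/(\epsilon D))$. It relies on threshold tests by a curator, and running it at each node guarantees no gain from $n$. The chaining mechanism of [14] exploits all scales of the data, but for a query fixed in advance. In optimization the relevant query is the gradient at the output, which itself depends on the privacy noise.

These observations lead to the following question: *what is the smallest error that any protocol can guarantee with a finite privacy budget, and how many bits does it take?* The contributions are as follows.

- An algorithm is proposed in which all optimization is done on a public synthetic distribution. The private data only correct that distribution, through a few quantized scalars per iteration. Its error bound does not involve $r$ (Theorems 1–3).
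- A lower bound is proved for all interactive protocols. It matches the upper bound jointly in $n,D,\rho,p$, with no logarithmic gap (Theorems 4 and 5). The hard instance is mean estimation, so nonconvexity has no additional worst-case cost.
- The characterization is extended, up to logarithms, to every connected compact data space (Theorem 6).
- Each link carries $\tilde O(S\sqrt p)$ bits, and $\Omega(S\sqrt p)$ bits in total are necessary even without privacy (Theorem 7).

Several ingredients come from earlier work. Solving a problem on a hypothesis, checking the solution against the data and then updating the hypothesis is the scheme of [11], [12] and of Feldman's treatment of verifiable search problems [15]. The decomposition by scales follows [10], [14], and entropy summed over the levels of a tree appears in [16]. The stopping test is a privacy filter in the sense of [17]. The lower bound uses the van Trees inequality [18] with a score argument of the kind in [19]. The sharp rate comes from coupling warm-started Euclidean updates at coarse scales with entropic updates at fine scales through a single projection.

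Section II formulates the problem, Section III presents the results, and Section IV concludes. The longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\otimes$ the Kronecker product. We write $a\lesssim b$ if $a\le c\,b$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. A random variable $u$ is sub-Gaussian with proxy $v$ if $\mathbb Ee^{tu}\le e^{vt^2/2}$ for all real $t$.

## II. Preliminaries and problem formulation

### A. Graph theory

**Assumption 1.** The nodes $1,\dots,n$ communicate over a connected undirected graph. They have access to public random numbers, which the adversary also sees, and to independent private random numbers.

A *protocol* produces a finite or infinite sequence of messages. The history determines who speaks next. Each message is a measurable function of the history and of the speaker's data and private randomness. The *transcript* $\Pi$ consists of the public randomness and all messages. The output $\hat x$ is a function of $\Pi$.

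### B. Distributed stochastic optimization

Node $i$ holds samples $\xi_{i,1},\dots,\xi_{i,D}$ in a compact metric space $(\Xi,\operatorname{dist})$. The metric is scaled so that $\max_\xi\operatorname{dist}(o,\xi)=1$ for a fixed $o\in\Xi$. The main case is the Euclidean unit ball $\mathbb B^p$. Let $N(h)$ be the largest size of a subset of $\Xi$ with pairwise distances at least $h$. As in [1], the objective is the empirical risk
$$F(x)=\frac1{nD}\sum_{i=1}^n\sum_{l=1}^D\ell(x,\xi_{i,l}),\qquad x\in\mathbb R^r .$$

**Assumption 2.** The loss $\ell$ is public. For each $\xi$, the function $\ell(\cdot,\xi)$ is $L_1$-smooth and bounded below. For all $x,\xi,\xi'$,
$$\|\nabla\ell(x,\xi)-\nabla\ell(x,\xi')\|\le L_2\operatorname{dist}(\xi,\xi').$$

**Remark 1.** For $\Xi=\mathbb B^p$, this is Assumption 2 of [1], imposed on every dataset, with a common loss. Remark 3 treats node-dependent losses.

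### C. Quantized communication

The probabilistic quantizer $Q_\Delta$ rounds each coordinate to one of the two neighboring points of $\Delta\mathbb Z$, independently and without bias. Given the input, its error is sub-Gaussian with proxy $\Delta^2/4$ by Hoeffding's lemma. Quantized values are summed exactly by passing partial sums up a spanning tree and the total back down.

### D. Differential privacy

Two datasets are *adjacent* if they differ in at most one sample, which may be replaced arbitrarily. Let $P,P'$ be the corresponding laws of $\Pi$.

**Definition 1.** A protocol is $(\epsilon,\delta)$-differentially private if $P(\mathcal T)\le e^\epsilon P'(\mathcal T)+\delta$ for all events $\mathcal T$ and all adjacent datasets. It is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if $\mathbb E_{P'}(dP/dP')^\lambda\le e^{\lambda(\lambda-1)\rho}$ for all $\lambda>1$ and all adjacent datasets.

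By [20, Prop. 1.3], $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy. Throughout, $0<\rho\le1$ and $S=D\sqrt{n\rho}$.

**Definition 2.** The optimal error is
$$\mathcal E=\sup_{\ell}\ \inf_{\rho\text{-zCDP protocols}}\ \sup_{\text{datasets}}\ \mathbb E\|\nabla F(\hat x)\|^2,$$
where $\ell$ ranges over the losses satisfying Assumption 2.

## III. Main result

### A. The proposed algorithm

*The tree.* Fix $J\ge1$ and put $h_j=2^{-j}$. Let $\Xi_0=\{o\}$, and let $\Xi_j$ be a maximal $h_j$-separated subset of $\Xi$ for $1\le j\le J$. Give each $c\in\Xi_j$ a nearest point $c^-\in\Xi_{j-1}$ as its parent, so that $\operatorname{dist}(c,c^-)\le2h_j$. Delete the vertices above level $J$ that have no descendant in $\Xi_J$, and put $N_j=|\Xi_j|$.

For a probability vector $\nu$ on $\Xi_J$, let $\nu^{(j)}$ be the induced probability vector on $\Xi_j$. Put $F_\nu=\sum_c\nu(c)\ell(\cdot,c)$. Let $A_j(x)$ be the $r\times N_j$ matrix with columns
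$$\frac{\nabla\ell(x,c)-\nabla\ell(x,c^-)}{2L_2h_j},\qquad c\in\Xi_j .$$
These columns have norm at most one. Telescoping along the tree gives
$$\nabla F_\nu(x)=\nabla\ell(x,o)+2L_2\sum_{j=1}^Jh_jA_j(x)\nu^{(j)}.\tag{1}$$

Node $i$ moves each sample to a nearest point of $\Xi_J$ and forms the normalized histogram $\theta_i$. Put $\theta=\frac1n\sum_i\theta_i$. Then $\|\nabla F-\nabla F_\theta\|\le L_2h_J$ everywhere.

*The parameters.* Choose $0\le j_0\le J$ such that $N_j\le S$ for $1\le j\le j_0$. Call these levels *coarse* and the levels $j>j_0$ *fine*. Choose positive weights $\omega_0,\dots,\omega_J$ with sum at most one, and an iteration number $T$. For fine $j$, let $B_j$ be the largest number of level-$j$ descendants of a level-$j_0$ vertex. Set
$$\tau_j^2=\frac2{D^2\rho\,\omega_j},\qquad \sigma_j^2=8T\tau_j^2,\qquad R_j=\ln B_j+2\ln\big(2+2\omega_{j_0}^{-1/2}\big).$$
The step-sizes and divergences are
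$$\begin{aligned}
&\text{coarse }j:&&\alpha_j=\frac1T,&&H_j(a,b)=\tfrac12\|a-b\|^2,\\
&\text{fine }j:&&\alpha_j=\frac{S\sqrt{\omega_jR_j}}T,&&H_j(a,b)=\sum_c\Big(a_c\ln\frac{a_c}{b_c}-a_c+b_c\Big).
\end{aligned}$$
For a tuple $y=(y_1,\dots,y_J)$, with $y_j\in\mathbb R^{N_j}$ positive at fine levels, define
$$H(\nu,y)=\sum_{j=1}^J\frac{h_j^2}{\omega_j\alpha_j}H_j(\nu^{(j)},y_j).$$
Let $\operatorname{Proj}(y)$ be the minimizer of $H(\cdot,y)$ over probability vectors on $\Xi_J$.

---

**Algorithm 1.** Private multiscale correction of a synthetic distribution

*Initialization.* For each coarse $j$, Node $i$ adds $N(0,\tau_j^2I)$ noise to $\theta_i^{(j)}$, applies $Q_{\tau_j}$ and sends the result. Let $y_{0,j}$ be the average over the nodes.

Let $\kappa$ be the probability vector on $\Xi_{j_0}$ proportional to $\max\{y_{0,j_0}(c),0\}+1/N_{j_0}$, with $\kappa=1$ if $j_0=0$. For fine $j$, obtain $y_{0,j}$ by splitting each $\kappa(c)$ equally among the level-$j$ descendants of $c$.

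**for** $k=0,\dots,T-1$ **do**

1. Put $\nu_k=\operatorname{Proj}(y_k)$. Run gradient descent on $F_{\nu_k}$, from $0$ with step $1/L_1$, until it reaches $x_k$ with $\|\nabla F_{\nu_k}(x_k)\|\le L_2h_J$.
2. Draw a public $w_k\sim N(0,I_r)$ and put $a_{k,j}=A_j(x_k)^\top w_k$. If $\sum_{l\le k}a_{l,j}(c)^2>4T$ for some $j,c$, output $x_k$ and stop.
3. For each $j$, Node $i$ draws $d_{i,k,j}\sim N(0,\sigma_j^2)$ and sends
$$z_{i,k,j}=Q_{\sigma_j}\big(\langle a_{k,j},\theta_i^{(j)}\rangle+d_{i,k,j}\big).$$
4. Put $u_{k,j}=\langle a_{k,j},\nu_k^{(j)}\rangle-\frac1n\sum_iz_{i,k,j}$ and
$$y_{k+1,j}(c)=\begin{cases}\nu_k^{(j)}(c)-\alpha_ju_{k,j}a_{k,j}(c),&j\text{ coarse},\\ \nu_k^{(j)}(c)\exp\big(-\alpha_ju_{k,j}a_{k,j}(c)\big),&j\text{ fine}.\end{cases}$$

**end for**

*Output.* $\hat x=x_k$ for a public uniform index $k\in\{0,\dots,T-1\}$.

---

**Remark 2.** Steps 1, 2 and 4 use only public information, so each node performs them locally. The projection keeps $\nu_k$ a probability vector. Hence $F_{\nu_k}$ is smooth and bounded below, and Step 1 terminates. If $x_k$ is far from stationary for $F$, then (1) exhibits a linear map on which $\nu_k$ and $\theta$ disagree, and Step 4 reduces that disagreement. Progress is measured on distributions, so the shape of $F$ plays no role.

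### B. Privacy analysis

**Theorem 1.** Algorithm 1 is $\rho$-zCDP for every $T$. For each node this remains true if the adversary also knows the data and randomness of all other nodes.

**Proof.** Let the adjacent datasets differ at Node $i$, and condition on the randomness of the other nodes. Give the adversary all of Node $i$'s noisy values, before and after rounding. Given the past, each unrounded value is Gaussian, with the same variance under both datasets. Rounding does not involve the data.

Let $V$ be the sum, over these values, of the squared difference of means divided by twice the variance. The histogram $\theta_i^{(j)}$ changes by moving mass $1/D$ from one vertex $c$ to one vertex $c'$. The test in Step 2 ensures that $\sum_k(a_{k,j}(c)-a_{k,j}(c'))^2\le16T$, summed over the iterations in which messages are sent. Thus, on every execution,
$$V\le\sum_{j=1}^J\Big(\frac1{D^2\tau_j^2}+\frac{8T}{D^2\sigma_j^2}\Big)=\rho\sum_{j=1}^J\omega_j\le\rho .$$

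Completing the square gives $(dP/dP')^\lambda=M_\lambda e^{\lambda(\lambda-1)V}$, where $M_\lambda$ is the likelihood ratio obtained by multiplying each difference of means by $\lambda$. Since $\mathbb E_{P'}M_\lambda=1$, Definition 1 holds for the enlarged view. The transcript is a function of that view. ∎

### C. Convergence analysis

*1) Mean square error*

**Theorem 2.** Let Assumptions 1 and 2 hold, and let
$$T\ge T_0:=400\max\Big\{S,\ \max_{j>j_0}S\sqrt{\omega_jR_j},\ \max_{j>j_0}R_j,\ \ln\Big(h_J^{-2}\sum_{j=1}^JN_j\Big)\Big\}.$$
Then, for every dataset and every $r$,
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim L_2^2\Big(h_J^2+\sum_{j=1}^{j_0}\frac{h_j^2N_j}{\omega_j^2S^2}+\sum_{j=j_0+1}^J\frac{h_j^2\sqrt{R_j}}{\omega_j^{3/2}S}\Big).\tag{2}$$

**Proof.** See Appendix B. ∎

*2) Convergence rate for Euclidean data*

Write
$$\Lambda(S)=\min\{1,\sqrt p\,S^{-1-2/p}\}.$$

**Theorem 3.** Let $\Xi=\mathbb B^p$ with $p\ge3$. Then $\mathcal E\lesssim L_2^2\Lambda(S)$ for every $r$ and $L_1$. For $S\ge\sqrt p$, Algorithm 1 attains this bound for every $T\ge T_0$, where $T_0\lesssim S\sqrt p$.

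**Proof.** Any $x$ with $\|\nabla\ell(x,o)\|\le L_2$ satisfies $\|\nabla F(x)\|\le2L_2$, and finding one takes no communication. This suffices for $S<\sqrt p$, since then $\Lambda(S)\ge p^{-1/p}\ge1/2$.

Let $S\ge\sqrt p$. Comparing volumes gives $N_j\le(3\cdot2^j)^p$. Let $j_0$ be the largest $j\ge1$ with $(3\cdot2^j)^p\le S$, or $0$ if there is none. Then $h_{j_0}\le6S^{-1/p}$. Take
$$J=j_0+1+\big\lceil\log_2(S^{1/2}p^{-1/4})\big\rceil,\qquad\omega_j=\tfrac1{12}\,2^{-|j-j_0|/4}.$$
These weights sum to less than one, and $h_J^2\le h_{j_0}^2\sqrt p/S$.

At a coarse level $j=j_0-m$, we have $N_j\le2^{-pm}S$. At a fine level $j=j_0+m$, the descendants of a level-$j_0$ vertex are $h_j$-separated and lie within distance $2h_{j_0}$ of it. Hence $B_j\le(5\cdot2^m)^p$ and $R_j\le4pm$. The bracket in (2) is therefore at most an absolute constant times
$$\frac{h_{j_0}^2}S\Big(\sqrt p+\sum_{m\ge0}2^{(5/2-p)m}+\sqrt p\sum_{m\ge1}\sqrt m\,2^{-13m/8}\Big)\lesssim\sqrt p\,S^{-1-2/p}.$$

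Finally, $\omega_jR_j\lesssim p$, $\;pj_0\le\log_2S$, and $p(J-j_0)\lesssim p(1+\ln(S/\sqrt p))\le S\sqrt p$. These estimates give $T_0\lesssim S\sqrt p$. ∎

**Remark 3.** Suppose Node $i$ has its own public loss $\ell_i$. Use one copy of the tree per node, with columns formed from $\ell_i$, and project onto distributions giving each copy mass $1/n$. Take $j_0=0$ and uniform initial weights. The root terms in (1) still cancel between $\nu_k$ and $\theta$, and the initial divergence at level $j$ is at most $p\ln(3\cdot2^j)$. For $S\ge\sqrt p$, the same proofs then give error $O(L_2^2\sqrt p/S)$ with $T_0\lesssim S\sqrt p+\ln n$. By Theorem 5 below, this is optimal in high model dimension whenever $p\ge\ln S$.

### D. Trade-off between privacy and utility

**Theorem 4.** Let $K\ge1$ and $q\ge3$ be integers with $28\le Kq\le r$, and suppose that $N(2h)>K2^q$. There is a quadratic loss satisfying Assumption 2 for which every $\rho$-zCDP protocol has, on some dataset,
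$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim L_2^2h^2\min\Big\{\frac1K,\frac{Kq}{S^2}\Big\}.$$
The same holds, with $\rho=\epsilon^2$, for $(\epsilon,\delta)$-differentially private protocols with $\epsilon\le1$ and $\delta\le\epsilon^2/(3Kq)$.

**Proof.** See Appendix C. ∎

The two bounds combine to give the central result.

**Theorem 5.** Let $\Xi=\mathbb B^p$, $p\ge3$, and $r\ge r_0:=10p+S\sqrt p$. Then
$$\boxed{\ \mathcal E\asymp L_2^2\min\Big\{1,\ \sqrt p\,\big(D\sqrt{n\rho}\big)^{-1-2/p}\Big\}.\ }$$

**Proof.** Theorem 3 is the upper bound. For the lower bound, take
$$q=p,\qquad K=\max\{10,\lceil S/\sqrt p\rceil\},\qquad h=K^{-1/p}/8 .$$
Then $28\le Kp\le r_0$. Comparing volumes gives $N(2h)\ge(2h)^{-p}=4^pK$. Since $K^2p\ge S^2$, Theorem 4 yields $\mathcal E\gtrsim L_2^2K^{-1-2/p}\gtrsim L_2^2\Lambda(S)$. ∎

**Corollary 1.** In the setting of Theorem 5, the following hold.

(i) Let $\epsilon\le1$, $S=\epsilon D\sqrt n$ and $0<\delta\le\epsilon^2/(3r_0)$. Up to absolute constants, the optimal error under $(\epsilon,\delta)$-differential privacy lies between $L_2^2\Lambda(S)$ and $L_2^2\Lambda\big(S/\sqrt{8\ln(1/\delta)}\big)$.

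(ii) Over instances satisfying the Polyak–Łojasiewicz condition $2\mu(F-\inf F)\le\|\nabla F\|^2$, with $0<\mu\le L_1$, the optimal value of $\mathbb E(F(\hat x)-\inf F)$ under $\rho$-zCDP is of order $L_2^2\Lambda(S)/\mu$.

**Proof.** For (i), use Theorem 3 with $\rho=\epsilon^2/(8\ln(1/\delta))$, and the second part of Theorem 4. For (ii), the upper bound follows from Theorem 3. For the lower bound, use the loss (7) below with $\mu$ in place of $L_1$. It satisfies $2\mu(F-\inf F)=\|\nabla F\|^2$. ∎

**Remark 4.** In [1] each node outputs its internal state, which need not be a function of $\Pi$. For $n\ge2$, the lower bound covers such outputs too. Fix all samples of the node being scored at the point $\xi_\emptyset$ of Appendix C. Given $\Pi$, that node's randomness is independent of the other nodes' data, so publishing it preserves privacy. Theorem 4 then applies to the remaining $n-1$ nodes, which carry at least half of the weight in $F$. Exact convergence with a bounded budget therefore requires a growing dataset, and Theorem 5 gives the best possible rate.

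For a general data space, define
$$\psi(N)=\min\Big\{\frac N{S^2},\frac{\sqrt{\ln N}}S,1\Big\},\qquad\Gamma=\sup_{0<h\le1}h^2\psi(N(h)).$$

**Theorem 6.** Let $S\ge2$. Then $\mathcal E\lesssim L_2^2\,\Gamma\ln^3S$ for every $r$. If $\Xi$ is connected and $r$ is large enough, then also $\mathcal E\gtrsim L_2^2\,\Gamma/\sqrt{\ln S}$.

**Proof.** *Upper bound.* Since $N(1)\ge2$, we have $\Gamma\ge S^{-2}$. If $\ln N(h_1)>S^2$, then $\Gamma\ge1/4$ and no communication is needed. Otherwise, let $J$ be the largest $j\le\lceil\log_2S\rceil$ with $\ln N(h_j)\le S^2$. Either $h_J\le1/S$ or $\psi(N(h_{J+1}))=1$, so $h_J^2\le4\Gamma$.

Declare a level coarse if $N(h_j)\le S$, and take $\omega_j=1/(J+1)$. At coarse levels, $N_j/S^2\lesssim\psi(N(h_j))$. At fine levels, $R_j\lesssim\ln N(h_j)$. Since $\sqrt{\ln t}/t$ decreases for $t\ge2$, this gives $\sqrt{R_j}/S\lesssim\sqrt{\ln S}\,\psi(N(h_j))$. Each of the $J$ summands in (2) is thus $O(\Gamma\ln^2S)$.

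*Lower bound.* Fix $h\le1$ and put $N=N(h/80)$. By connectedness, $\operatorname{dist}(o,\cdot)$ takes every value in $[0,1]$, so $N\ge\max\{N(h),81\}$. Apply Theorem 4 at scale $h/160$, as follows.

- If $N\le(10S)^4$, take $q=3$ and $K=\min\{\lfloor(N-1)/8\rfloor,\lceil5S\rceil\}$. The bound is at least of order $L_2^2h^2\min\{N/S^2,1/S\}$.
- Otherwise, take $q=\lfloor\frac12\log_2N\rfloor$ and $K=\max\{10,\lceil S/\sqrt q\rceil\}$. The bound is at least of order $L_2^2h^2\min\{1,\sqrt{\ln N}/S\}$.

In both cases $\mathcal E\gtrsim L_2^2h^2\psi(N(h))/\sqrt{\ln S}$. Choose $h$ to attain at least half of $\Gamma$. ∎

### E. Communication complexity

Messages are encoded with prefix-free codes. Public randomness is not counted.

**Theorem 7.** Let $\Xi=\mathbb B^p$, $p\ge3$ and $S\ge\sqrt p$.

(i) With the parameters of Theorem 3 and $T=\lceil T_0\rceil$, each link carries $O(S\sqrt p\,\ln^2(2nD))$ bits in expectation.

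(ii) Let $C\ge1$, $S\ge1024C\sqrt p$ and $r\ge r_0$. For some loss, any protocol with error at most $CL_2^2\Lambda(S)$ on all datasets, private or not, sends $\Omega(S\sqrt p/C)$ bits in expectation on some dataset.

**Proof.** (i) Each link carries $O(S+TJ)$ integers, and $J\lesssim\ln(2S)\le\ln(2nD)$. Since $\sigma_j\ge\tau_j\ge1/D$, each integer has mean absolute value at most $n(D+2)$. The Elias code uses $O(\ln(2nD))$ bits for it in expectation.

(ii) Use the loss (7) with $q=p$, $K=\lfloor S/(1024C\sqrt p)\rfloor\le nD$ and $h=K^{-1/p}/8$. Draw $s_1,\dots,s_K$ independently and uniformly from $\{\pm1\}^p$. Put $\lfloor nD/K\rfloor$ samples at each $\xi_{b,s_b}$ and the rest at $\xi_\emptyset$.

Estimate each sign by the sign of the corresponding coordinate of $\hat x$. Each wrong sign contributes at least $L_2^2h^2/(4K^2p)$ to $\|\nabla F(\hat x)\|^2$. The assumed error is at most $L_2^2h^2/(16K)$, so at most $Kp/4$ signs are wrong in expectation.

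By Fano's inequality and concavity of the binary entropy, the messages carry at least $Kp/6$ bits of information about the signs, given the public randomness. Their expected length is at least as large. ∎

## IV. Conclusion

When gradients are Lipschitz in the data, the worst-case cost of privacy in high-dimensional nonconvex empirical risk minimization is set by the geometry of the data space. For Euclidean data this cost has been determined up to absolute constants under zCDP, and up to a power of $\ln(1/\delta)$ under $(\epsilon,\delta)$-differential privacy.

The algorithm stores a net of the data space, whose size is polynomial in $S$ for fixed $p$ but exponential in $p$. The results therefore concern accuracy and communication, and do not give a practical method for image-sized data. The optimal error for $r<r_0$, and for the population risk, is not determined here.

## Appendix A. Useful lemmas

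**Lemma A.1.** Let $\nu=\operatorname{Proj}(y)$, identified with the tuple $(\nu^{(j)})_j$. Then $H(\theta,\nu)\le H(\theta,y)$.

**Proof.** If there is a fine level, then $\nu$ has positive entries, because $t\ln t$ has slope $-\infty$ at zero. Hence $H(\cdot,y)$ is differentiable at $\nu$. Expanding the divergences shows that $H(\theta,y)-H(\theta,\nu)-H(\nu,y)$ equals its derivative at $\nu$ in the direction $\theta-\nu$. This derivative is nonnegative by optimality, and $H(\nu,y)\ge0$. ∎

**Lemma A.2.** Let $a$ be centered Gaussian with variance at most one. Let $u$ be sub-Gaussian with proxy $v$, possibly dependent on $a$. If $\alpha\ge0$ and $\alpha^2v\le1/16$, then
$$\mathbb E(e^{-\alpha ua}-1+\alpha ua)\le12\alpha^2v .$$

**Proof.** We have $\mathbb Ea^{2m}\le2^mm!$. Integrating $\mathbb P(|u|>t)\le2e^{-t^2/(2v)}$ gives $\mathbb Eu^{2m}\le2\,m!(2v)^m$. By Cauchy–Schwarz, $\mathbb E|ua|^m\le\sqrt2\,m!(2\sqrt v)^m$. The left side is therefore at most $\sqrt2\sum_{m\ge2}(2\alpha\sqrt v)^m\le12\alpha^2v$. ∎

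**Lemma A.3.** Let all samples be independent copies of a finitely supported $\xi$. Let $\varphi$ be vector-valued, with $\mathbb E\varphi(\xi)=0$, $\operatorname{Cov}\varphi(\xi)\preceq\lambda I$ and $\|\varphi\|\le M$. Suppose the protocol is $\rho$-zCDP, or $(\epsilon,\delta)$-differentially private with $\epsilon^2=\rho$ and $\delta M^2\le\epsilon^2\lambda$. Then
$$\mathbb E\Big\|\mathbb E\Big[\sum_{i,l}\varphi(\xi_{i,l})\,\Big|\,\Pi\Big]\Big\|^2\le7S^2\lambda .$$

**Proof.** Put $Z_i=\sum_l\varphi(\xi_{i,l})$ and $U_i(\Pi)=\mathbb E[Z_i\mid\Pi]$, taking a version with $\|U_i\|\le DM$.

The pairs consisting of a node's data and private randomness are independent across nodes. Given the history, each message is a function of one pair, so the pairs stay conditionally independent after each message. Martingale convergence extends this to infinite transcripts. Hence $\mathbb E\langle U_i,U_{i'}\rangle=\mathbb E\langle Z_i,Z_{i'}\rangle=0$ for $i\ne i'$. It remains to show that $W:=\mathbb E\|U_i\|^2\le7\rho D^2\lambda$.

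For adjacent datasets and bounded $f$,
$$\mathbb E_Pf-\mathbb E_{P'}f\le\chi\,(\mathbb E_{P'}f^2)^{1/2}+2\delta\sup|f|.\tag{3}$$
Under zCDP, this follows from Cauchy–Schwarz with $\delta=0$ and $\chi^2=e^{2\rho}-1\le7\rho$. Under $(\epsilon,\delta)$-differential privacy, it follows by integrating Definition 1 over the level sets of the positive and negative parts of $f$, with $\chi^2=(e^\epsilon-1)^2\le3\rho$.

Let $\Pi'$ be the transcript after $\xi_{i,l}$ is replaced by an independent copy. It has the law of $\Pi$ and is independent of $\xi_{i,l}$. So $\langle U_i(\Pi'),\varphi(\xi_{i,l})\rangle$ has mean zero and second moment at most $\lambda W$. Apply (3) conditionally on both datasets, use Jensen's inequality, and sum over $l$:
$$W=\sum_l\mathbb E\langle U_i(\Pi),\varphi(\xi_{i,l})\rangle\le D\chi\sqrt{\lambda W}+2\delta D^2M^2 .$$
Hence $W\le D^2(\chi^2\lambda+4\delta M^2)\le7\rho D^2\lambda$. ∎

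## Appendix B. Proof of Theorem 2

Steps 1–3 analyze the algorithm with its stopping test removed. Step 4 restores the test.

**Step 1: The initial divergence.** At a coarse level, each coordinate of $y_{0,j}-\theta^{(j)}$ has mean zero and variance at most $5\tau_j^2/(4n)=5/(2S^2\omega_j)$. Thus
$$\mathbb EH_j(\theta^{(j)},y_{0,j})\le\frac{5N_j}{4S^2\omega_j}.$$

At a fine level, the chain rule for relative entropy gives
$$H_j(\theta^{(j)},y_{0,j})\le\operatorname{KL}(\theta^{(j_0)}\|\kappa)+\ln B_j .$$
The first term vanishes if $j_0=0$. Otherwise put $N=N_{j_0}\le S$ and $\zeta=y_{0,j_0}-\theta^{(j_0)}$, so that $N\,\mathbb E|\zeta_c|\le2\omega_{j_0}^{-1/2}$. The normalizing constant of $\kappa$ is at most $2+\sum_c|\zeta_c|$, and
$$\frac{\theta^{(j_0)}(c)}{\max\{y_{0,j_0}(c),0\}+1/N}\le1+N|\zeta_c| .$$
By Jensen's inequality, $\mathbb E\operatorname{KL}(\theta^{(j_0)}\|\kappa)\le2\ln(2+2\omega_{j_0}^{-1/2})$. Therefore $\mathbb EH_j(\theta^{(j)},y_{0,j})\le R_j$.

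**Step 2: One iteration at one level.** Let $\mathbb E_k$ denote expectation given everything before $w_k$ is drawn. Fix $j$ and abbreviate $a=a_{k,j}$, $u=u_{k,j}$, $\alpha=\alpha_j$. Put
$$g=\nu_k^{(j)}-\theta^{(j)},\qquad e_{k,j}=\|A_j(x_k)g\|\le2,\qquad v_j=\frac{5\sigma_j^2}{4n}=\frac{20T}{S^2\omega_j}.$$

Each $a_c$ is centered Gaussian with variance at most one, and $\langle a,g\rangle\sim N(0,e_{k,j}^2)$. Given $w_k$, the noise $u-\langle a,g\rangle$ is centered and sub-Gaussian with proxy $v_j$. Consequently $u$ is sub-Gaussian with proxy $e_{k,j}^2+v_j$, and
$$\mathbb E_k\,u\langle a,g\rangle=e_{k,j}^2,\qquad\mathbb E_k\,u^2a_c^2\le3e_{k,j}^2+v_j .$$

Substituting the update into $H_j$ gives
$$H_j(\theta^{(j)},y_{k+1,j})=H_j(\theta^{(j)},\nu_k^{(j)})-\alpha u\langle a,g\rangle+Y,$$
where
$$Y=\begin{cases}\frac12\alpha^2u^2\|a\|^2,&j\text{ coarse},\\ \sum_c\nu_k^{(j)}(c)\,(e^{-\alpha ua_c}-1+\alpha ua_c),&j\text{ fine}.\end{cases}$$

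At a coarse level, $\mathbb E_kY\le\frac12\alpha^2N_j(3e_{k,j}^2+v_j)$, and $3\alpha N_j\le1$ because $T\ge400S$.

At a fine level, $T\ge T_0$ gives $\alpha\le1/400$ and $\alpha^2v_j=20R_j/T\le1/20$. So $\alpha^2(e_{k,j}^2+v_j)\le1/16$, and Lemma A.2 gives $\mathbb E_kY\le12\alpha^2(e_{k,j}^2+v_j)$.

Put $m_j=N_j/2$ at coarse levels and $m_j=12$ at fine levels. In both cases,
$$\mathbb E_kH_j(\theta^{(j)},y_{k+1,j})\le H_j(\theta^{(j)},\nu_k^{(j)})-\frac{\alpha_j}2e_{k,j}^2+\alpha_j^2m_jv_j.\tag{4}$$

**Step 3: Summation.** Multiply (4) by $h_j^2/(\omega_j\alpha_j)$ and sum over $j$. By Lemma A.1, $H(\theta,\nu_k)\le H(\theta,y_k)$, so the sum over $k$ telescopes. Since $H\ge0$,
$$\frac1T\sum_{k<T}\sum_j\frac{h_j^2}{\omega_j}\mathbb Ee_{k,j}^2\le2\sum_j\frac{h_j^2}{\omega_j}\Big[\frac{\mathbb EH_j(\theta^{(j)},y_{0,j})}{\alpha_jT}+\alpha_jm_jv_j\Big].\tag{5}$$
By Step 1, the square bracket is at most $12N_j/(S^2\omega_j)$ at coarse levels, and at most $241\sqrt{R_j}/(S\sqrt{\omega_j})$ at fine levels.

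By (1), the discretization bound and the choice of $x_k$,
$$\|\nabla F(x_k)\|\le2L_2h_J+2L_2\sum_jh_je_{k,j}.$$
Since $\sum_j\omega_j\le1$, Cauchy–Schwarz gives
$$\|\nabla F(x_k)\|^2\le8L_2^2\Big(h_J^2+\sum_j\frac{h_j^2}{\omega_j}e_{k,j}^2\Big).\tag{6}$$
Inequalities (5) and (6) prove (2) for the algorithm without the test.

**Step 4: The stopping test.** We have $\mathbb E_k\exp(a_{k,j}(c)^2/4)\le\sqrt2$. Markov's inequality gives
$$\mathbb P\Big(\sum_{k<T}a_{k,j}(c)^2>4T\Big)\le2^{T/2}e^{-T}\le e^{-T/2}.$$
By a union bound and $T\ge T_0$, the test is triggered with probability at most $h_J^2$. If it is not triggered, the two versions of the algorithm agree.

Every $x_k$ satisfies $\|\nabla F(x_k)\|\le3L_2$, because $\Xi$ has diameter at most two. The test therefore adds at most $9L_2^2h_J^2$ to the error. ∎

## Appendix C. Proof of Theorem 4

**Step 1: The loss.** Choose $2h$-separated points $\xi_\emptyset$ and $\xi_{b,s}$, where $b\in\{1,\dots,K\}$ and $s\in\{\pm1\}^q$. Let $\iota_b$ be the $b$-th unit vector of $\mathbb R^K$. Regarding $\mathbb R^{Kq}$ as a subspace of $\mathbb R^r$, define
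$$G(\xi)=\sum_{b,s}\max\{h-\operatorname{dist}(\xi,\xi_{b,s}),0\}\frac{\iota_b\otimes s}{\sqrt q},\qquad\ell(x,\xi)=\frac{L_1}2\Big\|x-\frac{L_2}{L_1}G(\xi)\Big\|^2.\tag{7}$$

Each summand of $G$ is $1$-Lipschitz, and the open balls on which the summands are nonzero are disjoint. If $\xi,\xi'$ lie in different balls, the triangle inequality gives $\|G(\xi)\|+\|G(\xi')\|\le\operatorname{dist}(\xi,\xi')$. So $G$ is $1$-Lipschitz, and Assumption 2 holds.

**Step 2: The data.** Put $D'=\min\{D,\lfloor Kq/(28\rho)\rfloor\}\ge1$ and $S'=D'\sqrt{n\rho}$. Each node has $D-D'$ samples at $\xi_\emptyset$ and $D'$ random samples.

Given $\vartheta=(\vartheta_1,\dots,\vartheta_K)\in[-\frac12,\frac12]^{Kq}$, the random samples are independent copies of $\xi_{b,s}$. Here $b$ is uniform and, given $b$, the coordinates of $s$ are independent with mean vector $\vartheta_b$. Let $\bar G$ be the average of $G$ over the $nD'$ random samples. Then
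$$\mathbb E_\vartheta\bar G=\frac{h\,\vartheta}{K\sqrt q},\qquad\mathbb E_\vartheta\|\bar G-\mathbb E_\vartheta\bar G\|^2\le\frac{h^2}{nD'}.\tag{8}$$
Let $\hat G$ be the projection of $L_1D\hat x/(L_2D')$ onto $\mathbb R^{Kq}$. It is a function of $\Pi$, and
$$\|\nabla F(\hat x)\|\ge L_2\frac{D'}D\|\hat G-\bar G\|.\tag{9}$$
Lemma A.3 applies to the random samples, with $D',S'$ in place of $D,S$.

**Step 3: The sampling error is dominated by the protocol's error.** Fix $\vartheta$. Let $P_\vartheta$ be block diagonal, with $b$-th block the orthogonal projection onto a hyperplane orthogonal to $\vartheta_b$. Then
$$\varphi(\xi_{b,s}):=P_\vartheta G(\xi_{b,s})=\frac h{\sqrt q}P_\vartheta\big(\iota_b\otimes(s-\vartheta_b)\big).$$
This vector has mean zero, norm at most $h$ and covariance at most $h^2I/(Kq)$. Moreover,
$$\mathbb E_\vartheta\|\varphi\|^2\ge\frac{3(q-1)}{4q}h^2\ge\frac{h^2}2 .$$

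Conditional expectation minimizes mean square error. Hence, by Lemma A.3 and $Kq\ge28\rho D'$,
$$\begin{aligned}
\mathbb E_\vartheta\|\hat G-\bar G\|^2&\ge\mathbb E_\vartheta\|P_\vartheta\bar G\|^2-\mathbb E_\vartheta\big\|\mathbb E_\vartheta[P_\vartheta\bar G\mid\Pi]\big\|^2\\
&\ge\frac{h^2}{2nD'}-\frac{7\rho h^2}{nKq}\ \ge\ \frac{h^2}{4nD'}.
\end{aligned}$$
Together with (8) and Minkowski's inequality, this gives
$$\mathbb E_\vartheta\|\hat G-\mathbb E_\vartheta\bar G\|^2\le9\,\mathbb E_\vartheta\|\hat G-\bar G\|^2.\tag{10}$$

**Step 4: The van Trees argument.** Draw the coordinates of $\vartheta$ independently with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. The joint density $f$ vanishes on the boundary, and $\mathbb E\|\nabla\ln f\|^2=4\pi^2Kq\le40Kq$.

The score of one sample $\xi_{b,s}$ is supported on block $b$, with entries $s_m/(1+s_m\vartheta_{b,m})$. It has mean zero, squared norm at most $4q$ and covariance at most $4I/(3K)$. Let $Z$ be the sum of the scores of all random samples. Lemma A.3 gives
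$$\mathbb E\big\|\mathbb E[Z\mid\Pi,\vartheta]\big\|^2\le10S'^2/K .$$
In the $(\epsilon,\delta)$ case, the hypothesis $\delta\le\epsilon^2/(3Kq)$ covers both uses of that lemma.

Put $\hat\vartheta=K\sqrt q\,\hat G/h$. Given the data, the law of $\Pi$ does not depend on $\vartheta$. The probability of each dataset is a polynomial in $\vartheta$. Integration by parts therefore yields
$$Kq=\mathbb E\langle\hat\vartheta-\vartheta,\nabla\ln f+Z\rangle=\mathbb E\big\langle\hat\vartheta-\vartheta,\nabla\ln f+\mathbb E[Z\mid\Pi,\vartheta]\big\rangle .$$
The two terms in the second argument are orthogonal in mean square, since $\mathbb E[Z\mid\vartheta]=0$. By Cauchy–Schwarz,
$$\mathbb E\|\hat G-\mathbb E_\vartheta\bar G\|^2=\frac{h^2}{K^2q}\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\frac{h^2q}{40Kq+10S'^2/K}\ge\frac{h^2}{50}\min\Big\{\frac1K,\frac{Kq}{S'^2}\Big\}.$$

**Step 5: Conclusion.** By (9) and (10),
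$$\mathbb E\|\nabla F(\hat x)\|^2\ge\frac{L_2^2h^2}{450}\min\Big\{\frac{(D'/D)^2}K,\frac{Kq}{S^2}\Big\}.$$
If $D'=D$, this is the claimed bound. Otherwise $D'\ge Kq/(56\rho)$, and $\rho D\le S$ gives $(D'/D)^2/K\ge Kq/(56S)^2$, which again proves it. The bound holds on average over the datasets, so it holds for one of them. ∎
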